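\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\trace}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal Score Stability of Heat-Kernel Surrogates\\ on Riemannian Manifolds via Brownian Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

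\begin{document}
\maketitle

\begin{abstract}
A Riemannian diffusion model can be trained against a surrogate heat kernel, obtained by solving the heat equation numerically from a short-time approximation at time $t_0$.
Ko and Lee showed that a uniform relative error $\eps$ at $t_0$ causes a score error $O(\eps)$ at later times. Their bound requires an exact solver and involves a constant that is assumed to be finite.
We determine the worst-case score error up to an absolute factor.
On a complete $n$-manifold with $\Ric\ge-K$, for a solver with residual at most $\eta$, the error at time $t=t_0+s$ and distance $r$ from the source is at most
\[
\frac{C}{1-\eps}\Big(\frac1{\sqrt s}+\kappa\Big)\Big(\eps\min\{1,\kappa\sqrt{t_0}\}+\eta s\Big),
\qquad \kappa^2=\frac nt+nK+\frac{r^2}{t^2}.
\]
For $n\ge2$, $\eps\le1/2$ and $\eta s\le1$ we prove a matching lower bound in all parameters simultaneously, using quotient manifolds built from error-correcting codes.
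The initial error need only be small in mean square along a Brownian bridge, so the bound covers parametrix initializers that are inaccurate at the cut locus.
\end{abstract}

\section{Introduction}\label{sec:intro}

Score-based generative models extend to data on spheres, rotation groups and matrix manifolds once Gaussian noise is replaced by Riemannian Brownian motion \citep{debortoli2022}. The regression target in denoising score matching is then the logarithmic gradient of the heat kernel. On most manifolds this target has to be computed numerically, and its errors are passed on to the trained model.

\citet{ko2026} compute it with a physics-informed neural network (PINN), which solves the heat equation from a short-time expansion at a time $t_0>0$. Their main theorem (Theorem 4.1, stated in full as Theorem C.1) supports this procedure. If the initializer has relative error at most $\eps<1$ everywhere and is evolved exactly, then on $[t_0+\delta,t_{\max}]\times B(x_0,r_{\max})$ the score error is at most
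\begin{equation}\label{eq:kolee}
\frac{\eps}{1-\eps}\,(\bar A_\delta+B_\delta).
\end{equation}
Here $B_\delta$ is the supremum of the norm of the true score, and $\bar A_\delta$ is the supremum of an integral of heat-kernel gradients, whose finiteness is a hypothesis. Neither is estimated. For a solver with nonzero residual, their Theorem C.3 bounds the log-density error but not the score error. Moreover, short-time expansions need not have small uniform relative error, even on $S^2$.

We start from the fact that \emph{the ratio of the surrogate to the heat kernel is an average over a Brownian bridge}. The score error is therefore governed by how the bridge responds when its endpoint moves. By estimating this response from above and below, we (i) bound the pointwise score error explicitly, with a nonzero residual, for all $t>t_0$ and all points of a manifold with Ricci curvature bounded below, (ii) show that the bound is optimal up to an absolute factor, and (iii) replace the uniform hypothesis on the initializer by a mean-square one. A local version needs no curvature assumption, and shows that the finiteness hypothesis in \eqref{eq:kolee} is not needed for an $O(\eps)$ score error on any complete manifold.

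\section{Related Work}\label{sec:related}

\paragraph{Heat kernels in Riemannian diffusion models.}
\citet{debortoli2022} use short-time and spectral approximations, which \citet{lou2023} refine on symmetric spaces. The sampling guarantee of \citet{xu2026} takes the accuracy of the score as an input. The closest work to ours is \citet{ko2026}, whose setting we adopt. Our density bound extends their positivity and comparison arguments; our main contribution concerns the score.

\paragraph{Residual-based error bounds.}
In Euclidean space, \citet{lai2023} penalize the residual of the equation for the score, and \citet{shi2024} bound weighted $L^2$ errors of the log-density and score by a PINN loss. The latter bounds assume exact lateral boundary values, and their constants depend on derivatives of the network. We ask for a uniform residual bound and obtain a pointwise estimate with an absolute constant.

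\paragraph{Logarithmic derivatives of the heat kernel.}
First derivatives of $\log p_t$ can be controlled by a lower Ricci bound \citep{liyau1986,hamilton1993,engoulatov2006,kotschwar2007,chabi2025}, and \citet{baudoin2026} obtain such control from a Li--Yau inequality alone. These results bound the score itself, and subtracting two of them gives no factor of $\eps$. Second derivatives have been bounded on closed manifolds \citep{stroock1998,hsu1999} and on compact subsets \citep{chen2021,neel2022}, with constants that depend on the manifold. We need only the mixed derivative $\nabla_x\nabla_y\log p_t$, for which we find the optimal bound under a lower Ricci bound. Expressing second logarithmic derivatives through covariances is a known device; see \citet{neel2004} for the cut locus and \citet{han2026} for optimal transport. We know of no earlier score-stability bound, or mixed-derivative bound, that is sharp in the dimension.

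\section{Background}\label{sec:background}

\paragraph{Definitions and notations.}
Throughout, $(\calM,g)$ is a complete connected $n$-dimensional Riemannian manifold without boundary, with distance $d$. Its minimal heat kernel for $\partial_t=\Delta$ is $p_t(x,y)$, its heat semigroup is $P_t$, and $(X_u)$ is the diffusion with generator $\Delta$. We write $dz$ for the volume measure. We fix $x_0$ and put $p_{t|0}=p_t(\cdot,x_0)$. Except in Appendix~\ref{subsec:local}, we assume $\Ric\ge-Kg$ with $K\ge0$, so that $P_t1=1$, and we set
\begin{equation}\label{eq:kappa}
\kappa_t(x,y):=\Big(\frac nt+nK+\frac{d(x,y)^2}{t^2}\Big)^{1/2}.
\end{equation}
The letters $c,C$ denote positive \emph{absolute} constants that may change from line to line. In particular, they do not depend on $n$.

\paragraph{Heat-kernel surrogates.}
The residual of a log-density $\phi$ is $\calR[\phi]=\partial_t\phi-\Delta\phi-|\nabla\phi|^2$. A \emph{surrogate} with initializer $q$ and residual at most $\eta$ is either of the following functions on $[t_0,t_{\max}]\times\calM$:
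\begin{enumerate}
\item[(a)] an exact evolution $\hat p_t=P_{t-t_0}q$ of a measurable $q\ge0$, in which case we take $\eta=0$;
\item[(b)] $\hat p=e^{\hat\phi}$, where $\hat\phi$ is smooth, $|\calR[\hat\phi]|\le\eta$ and $\hat p_{t_0}=q$.
\end{enumerate}
No growth condition is placed on $\hat\phi$. For $2\le\alpha\le\infty$ let
\[
\eps_\alpha:=\big\|q/p_{t_0|0}-1\big\|_{L^\alpha(p_{t_0|0}\,dz)}.
\]
The hypothesis of \citet{ko2026} is a bound on $\eps_\infty$.

\paragraph{Brownian bridges.}
For $0<\tau<t$, the law of $X_\tau$ given $X_0=x_0$ and $X_t=x$, and its averaging operator, are
\begin{equation}\label{eq:bridge}
\beta_\tau(dz)=\frac{p_\tau(x_0,z)\,p_{t-\tau}(z,x)}{p_t(x_0,x)}\,dz,
\qquad Q_{\tau,t}f(x)=\int f\,d\beta_\tau .
\end{equation}
We let $Q_{t,t}$ be the identity. The semigroup property gives $Q_{\tau,t}Q_{\sigma,\tau}=Q_{\sigma,t}$.

\section{Methods}\label{sec:method}

We first express the error of a surrogate through the bridge, then estimate the sensitivity of the bridge, and finally state the resulting stability bound.

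\subsection{The error as a bridge average}

For an exact evolution, $\hat p_t/p_{t|0}=Q_{t_0,t}(q/p_{t_0|0})$. The initializer thus matters at $(t,x)$ only where the bridge is likely to be at time $t_0$. Accordingly, we define the \emph{bridge error}
\begin{equation}\label{eq:bridge-error}
\eps(t,x):=\big\|q/p_{t_0|0}-1\big\|_{L^2(\beta_{t_0})}\le\eps_\infty .
\end{equation}
For a unit vector $v\in T_x\calM$, differentiating \eqref{eq:bridge} in $x$ gives
\begin{equation}\label{eq:S}
\nabla_vQ_{\tau,t}f(x)=\int fS_\tau\,d\beta_\tau,
\qquad
S_\tau(z):=\nabla_v\log p_{t-\tau}(x,z)-\nabla_v\log p_t(x,x_0).
\end{equation}
Taking $f=1$ shows that $S_\tau$ has mean zero under $\beta_\tau$.

\subsection{Sensitivity of the bridge}

The bound \eqref{eq:kolee} amounts to estimating the two terms of $S_{t_0}$ separately, each by the norm of a full gradient. Keeping the direction $v$ fixed saves a factor $\sqrt n$ when $\tau$ is close to $t$. Keeping the two terms together shows that $S_\tau$ is a martingale along the bridge that starts at zero, so it is small for small $\tau$. With $\kappa=\kappa_t(x,x_0)$, Proposition~\ref{prop:sensitivity} gives
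\begin{equation}\label{eq:Gamma}
\|S_\tau\|_{L^4(\beta_\tau)}\le C\,\Gamma_\tau,
\qquad
\Gamma_\tau:=\Big(\frac1{\sqrt{t-\tau}}+\kappa\Big)\min\{1,\kappa\sqrt\tau\}.
\end{equation}
The martingale is controlled through the estimate $\|\nabla_x\nabla_y\log p_t(x,y)\|\le C\kappa_t(x,y)^2$, in operator norm. Examples that attain this estimate give the lower bound below.

\subsection{Stability of the score}

\begin{theorem}\label{thm:main}
Suppose $\Ric\ge-Kg$. Let $\hat p$ be a surrogate with residual at most $\eta$ and $\eps_2<\infty$. Fix $x\in\calM$ and $t=t_0+s\in(t_0,t_{\max}]$, and put $\kappa=\kappa_t(x,x_0)$. If $\eps(t,x)\le\eps<1$, in particular if $\eps_\infty\le\eps<1$, then
\begin{equation}\label{eq:main}
\big|\nabla\log\hat p_t(x)-\nabla\log p_{t|0}(x)\big|
\le\frac{C}{1-\eps}\Big(\frac1{\sqrt s}+\kappa\Big)\Big(\eps\min\{1,\kappa\sqrt{t_0}\}+\eta s\Big).
\end{equation}
For $n\ge2$, $\eps\le1/2$ and $\eta s\le1$, the worst case over manifolds and surrogates matches this bound up to an absolute factor, even among initializers with $\eps_\infty\le\eps$.
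\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give the full statements. The factor $\min\{1,\kappa\sqrt{t_0}\}$ shows that the score forgets early errors: at a fixed $(t,x)$, even a relative error of $1/2$ contributes only $O(\sqrt{t_0})$ as $t_0\to0$. The residual enters linearly, with no factor exponential in time and no derivative of $\calR[\hat\phi]$. Appendix~\ref{subsec:local} treats arbitrary complete manifolds and bounded training domains.

\section{Worked examples}\label{sec:examples}

\subsection{Euclidean space}

On $\sR^n$ the measure $\beta_\tau$ is Gaussian with covariance $2\tau(t-\tau)t^{-1}I$, and $\nabla_v\log p_{t-\tau}(x,z)=\langle v,z-x\rangle/(2(t-\tau))$. Hence $S_\tau$ is a centered Gaussian variable, and
\begin{equation}\label{eq:euclid}
\|S_\tau\|_{L^1(\beta_\tau)}=\sqrt{\frac{\tau}{\pi t(t-\tau)}}.
\end{equation}
As $\delta\to0$, the constant $\bar A_\delta$ grows like $\sqrt{n/\delta}$, whereas the singular term of \eqref{eq:main} grows like $1/\sqrt\delta$. As $t_0\to0$, the constant $B_\delta=r_{\max}/(2(t_0+\delta))$ stays bounded away from zero, whereas the coefficient of $\eps$ in \eqref{eq:main} vanishes.

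\subsection{The sphere, the rotation group and other closed manifolds}

Let $G_t=(4\pi t)^{-n/2}e^{-d(\cdot,x_0)^2/4t}$. A parametrix that is cut off, or whose coefficients are replaced by Taylor polynomials, has the form $q=AG_{t_0}$ with a bounded amplitude $A$. At the antipode of $x_0$ in $S^2$, the ratio $p_{t_0|0}/G_{t_0}$ is of order $t_0^{-1/2}$ \citep{molchanov1975}. Thus $\eps_\infty\ge1-O(\sqrt{t_0})$ at every order of the expansion, and \eqref{eq:kolee} does not give convergence. The untruncated leading coefficient $(r/\sin r)^{1/2}$ even gives $\eps_\infty=\infty$.

In contrast, Corollary~\ref{cor:parametrix} shows that on any closed manifold, a $k$-term parametrix with bounded amplitude yields a score error
\[
O\big(t_0^{k+1/2}(1+t^{-2})+\eta(1+t)\big)
\]
for all $t\ge\sqrt{t_0}$ and all $x$, including points of the cut locus.

\subsection{Positive-definite matrices}

On $\mathrm{SPD}(N)$ with the affine-invariant metric, $n=N(N+1)/2$ and $\Ric(U,U)=-\frac14\big(N\trace U^2-(\trace U)^2\big)$ at the identity. So $K=N/4$, and \eqref{eq:main} holds on the whole cone with
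$\kappa\le C\big(N/\sqrt t+N^{3/2}+d(x,x_0)/t\big)$.

\subsection{Quotients by binary codes}

Let a linear code $\calC\subset\mathbb F_2^m$ act on a product of $m$ thin flat cylinders, by applying a glide reflection in each coordinate where the codeword equals $1$. The quotient is flat, and its heat kernel is a sum over codewords. At a suitable base point, the zero codeword carries exactly half of this sum. For a good code, all other codewords move the point by a distance of order $\sqrt{mt}$. The bridge then chooses between two distant alternatives, and a small error that favors one of them shifts the score by order $\eps\sqrt{m/t}$ when $t_0$ is comparable to $t$. Appendix~\ref{subsec:extremal} makes this precise. The dimension in \eqref{eq:main} therefore cannot be removed, even on flat manifolds with $x=x_0$.

\section{Conclusion}\label{sec:conclusion}

We have identified, up to an absolute factor, how initialization error and PDE residual affect the score of a heat-kernel surrogate under a lower Ricci bound. Dimension, curvature and distance enter through the single quantity $\kappa$.

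\paragraph{Limitations.}
Optimality refers to the worst case over a class of manifolds, and a particular manifold can be more stable, as \eqref{eq:euclid} shows. We do not claim optimality when $\eta s>1$ or $\eps$ is close to $1$, nor for the parametrix rate. The residual must be bounded uniformly, which a small sampled loss does not certify. Singular quotients, such as point clouds modulo permutations, are not covered.

\paragraph{Future work.}
It would be useful to find the optimal constant on symmetric spaces, and to obtain explicit constants when curvature and residual are controlled only on a ball.

\section*{Impact Statement}
This paper is a mathematical analysis of an existing numerical method. It involves no data or trained models.

\appendix

\section{Mathematical Details}\label{sec:details}

\subsection{Classical estimates}

We use three consequences of $\Ric\ge-Kg$.

\paragraph{Li--Yau and Harnack inequalities.}
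A positive solution $f$ of the heat equation on $(0,\infty)\times\calM$ satisfies \citep{liyau1986}
\begin{equation}\label{eq:liyau}
|\nabla\log f|^2\le2\,\partial_t\log f+\frac{2n}t+4nK .
\end{equation}
Integration along a minimizing geodesic gives, for $0<u<t$,
\begin{equation}\label{eq:harnack}
f(u,y)\le f(t,w)\Big(\frac tu\Big)^n\exp\Big(\frac{d(y,w)^2}{2(t-u)}+2nK(t-u)\Big).
\end{equation}

\paragraph{Displacement of the diffusion.}
For $u>0$ and $\rho\ge0$,
\begin{equation}\label{eq:tail}
\Prob_x\big(d(x,X_u)\ge2\sqrt{nu}+u\sqrt{nK}+\rho\big)\le e^{-\rho^2/(4u)}.
\end{equation}
To see this, let $f=(nu+d(x,\cdot)^2)^{1/2}$. Off the cut locus $|\nabla f|\le1$, and the Laplacian comparison $\Delta d\le(n-1)/d+\sqrt{nK}$ gives $\Delta f\le\sqrt{n/u}+\sqrt{nK}$. In It\^o's formula the cut locus contributes a nonincreasing term \citep{kendall1987}. So $f(X_u)\le2\sqrt{nu}+u\sqrt{nK}+N_u$, where $N$ is a continuous martingale with $N_0=0$ and $\langle N\rangle_u\le2u$. The exponential martingale inequality gives \eqref{eq:tail}.

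\paragraph{Bismut's formula.}
For a unit vector $v\in T_x\calM$ and $f\in C_c^\infty(\calM)$, one has $\nabla_vP_uf(x)=\E_x[f(X_u)W]$. Here $W$ does not depend on $f$, and is the value at time $u$ of a continuous martingale that starts at zero and has quadratic variation at most $e^{2Ku}/(2u)$ \citep{bismut1984,elworthy1994}. Thus $\nabla_v\log p_u(x,X_u)=\E_x[W\mid X_u]$, and since $W$ is sub-Gaussian,
\begin{equation}\label{eq:bismut}
\big(\E_x|\nabla_v\log p_u(x,X_u)|^m\big)^{1/m}\le Ce^{Ku}\sqrt{m/u},\qquad m\ge2 .
\end{equation}

\subsection{Heat-kernel bounds with absolute constants}

Bounds like \eqref{eq:gauss} and \eqref{eq:grad} below are known with unspecified dimensional constants. We prove them in order to track the dimension. Step 2 follows the route of \citet[Lemma 4.5 and Corollary 4.6]{baudoin2026}, who bound $t\partial_t\log p_t$ by the logarithm of a ratio of kernel values and then apply the Li--Yau inequality. We write $\log_-a=\max\{-\log a,0\}$.

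\begin{lemma}\label{lem:kernel}
Fix $t>0$ and $x,y\in\calM$. Put $\kappa=\kappa_t(x,y)$, $Z(u,z)=p_{t-u}(z,y)/p_t(x,y)$ and $Z_u=Z(u,X_u)$. Then, for all $z\in\calM$,
\begin{align}
p_u(z,y)&\le(t/u)^n\exp\Big(Ct\kappa^2-\frac{d(z,y)^2}{16t}\Big)p_t(x,y),&&0<u\le t,\label{eq:gauss}\\
|\nabla_x\log p_t(x,y)|&\le C\kappa,\label{eq:grad}\\
\kappa_{t-u}(z,y)^2&\le C\kappa^2\big(1+\log_-Z(u,z)\big),&&0\le u\le t/2,\label{eq:shift}\\
\E_xZ_u^2&\le e^{Cu\kappa^2},&&0\le u\le t/2,\label{eq:chi}\\
\E_xZ_u^2&\le\big(t/(t-u)\big)^ne^{Cu\kappa^2},&&0\le u<t.\label{eq:chi-all}
\end{align}
\end{lemma}

\begin{proof}
Let $L=t\kappa^2=n+nKt+d(x,y)^2/t$.

\paragraph{Step 1: Proof of \eqref{eq:gauss}.}
Let $r=5t\kappa$ and $B=B(y,r)$, so that $r^2/t=25L$. Apply \eqref{eq:harnack} to the kernel with pole $z$, from $(u,y)$ to $(2t,w)$, and average over $w\in B$:
\[
p_u(z,y)\le(t/u)^ne^{CL}\,\frac{\Prob_z(X_{2t}\in B)}{\vol B}.
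\]
Since $2\sqrt{2nt}+2t\sqrt{nK}\le r$, the bound \eqref{eq:tail} gives
\[
\Prob_z(X_{2t}\in B)\le\exp\Big(-\frac{(d(z,y)-2r)_+^2}{8t}\Big)\le\exp\Big(CL-\frac{d(z,y)^2}{16t}\Big).
\]
It also gives $\Prob_y(X_{t/4}\in B)\ge1-e^{-9L}\ge1/2$. By Cauchy--Schwarz and then \eqref{eq:harnack},
\[
\frac1{4\vol B}\le\int p_{t/4}(y,w)^2dw=p_{t/2}(y,y)\le e^{CL}p_t(x,y).
\]
The three displays prove \eqref{eq:gauss}.

\paragraph{Step 2: Proof of \eqref{eq:grad}.}
We have $(\partial_u+\Delta)Z=0$, and $Z\le e^{CL}$ for $u\le3t/4$ by \eqref{eq:gauss}. On this interval $Z_u$ is therefore a bounded $\Prob_x$-martingale with mean one. It\^o's formula for $Z\log Z$, with localization, yields
\begin{equation}\label{eq:entropy}
\int_0^{3t/4}\!\!\int|\nabla_z\log p_{t-u}(z,y)|^2\,\frac{p_u(x,z)p_{t-u}(z,y)}{p_t(x,y)}\,dz\,du
=\E_x[Z_{3t/4}\log Z_{3t/4}]\le CL .
\end{equation}
The same bound holds with $x$ and $y$ exchanged. Heat-kernel sections belong to the $L^2$ domain of $\Delta$, so for every $u\in(0,t)$,
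\[
\partial_t\log p_t(x,y)=-\int\big\langle\nabla_z\log p_u(x,z),\nabla_z\log p_{t-u}(z,y)\big\rangle\frac{p_u(x,z)p_{t-u}(z,y)}{p_t(x,y)}\,dz .
\]
Average over $u\in[t/4,3t/4]$ and use Cauchy--Schwarz with both versions of \eqref{eq:entropy}. This gives $\partial_t\log p_t(x,y)\le CL/t=C\kappa^2$, and \eqref{eq:liyau} gives \eqref{eq:grad}.

\paragraph{Step 3: The remaining bounds.}
For $u\le t/2$, \eqref{eq:gauss} implies $d(z,y)^2/t\le CL+16\log_-Z(u,z)$. Since $1/t\le\kappa^2$, this proves \eqref{eq:shift}. Apply \eqref{eq:grad} at $(t-u,z,y)$ and use $Z\log_-Z\le1$ to get
\[
|\nabla Z|^2\le C\kappa^2Z^2(1+\log_-Z)\le C\kappa^2(Z^2+Z).
\]
As $\E_xZ_u=1\le\E_xZ_u^2$, It\^o's formula gives $\E_xZ_u^2\le1+C\kappa^2\int_0^u\E_xZ_\sigma^2\,d\sigma$. Gr\"onwall's lemma proves \eqref{eq:chi}. For $u>t/2$ we use $\E_xZ_u^2\le\sup_zZ(u,z)$, the bound \eqref{eq:gauss} and $L\le2u\kappa^2$ to obtain \eqref{eq:chi-all}.
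\end{proof}

\paragraph{Differentiation under the integral.}
By \eqref{eq:gauss} and \eqref{eq:grad}, locally uniformly in $(u,x)$, both $p_u(x,z)$ and $|\nabla_xp_u(x,z)|$ are bounded by a Gaussian function of $d(x,z)$. Such a function is bounded, and it is integrable because volumes grow at most exponentially. Hence $Q_{\tau,t}f$ is $C^1$ and \eqref{eq:S} holds for every $f\in L^1(p_{\tau|0}\,dz)$. For the same reason, the Chapman--Kolmogorov identity may be differentiated once in each endpoint.

\subsection{Sensitivity of the bridge to its endpoint}

For unit vectors $v\in T_x\calM$ and $w\in T_{x_0}\calM$, we write $\nabla_v\nabla_w\log p_t(x,x_0)$ for the derivative taken once in each variable.

\begin{proposition}\label{prop:sensitivity}
Let $\kappa=\kappa_t(x,x_0)$ and $0<\tau<t$. Then
\begin{align}
\|S_\tau\|_{L^m(\beta_\tau)}&\le C\sqrt m\,\big((t-\tau)^{-1/2}+\kappa\big)\quad\text{for all real }m\ge2,\label{eq:Sm}\\
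|\nabla_v\nabla_w\log p_t(x,x_0)|&\le C\kappa^2,\label{eq:mixed}\\
\|S_\tau\|_{L^4(\beta_\tau)}&\le C\,\Gamma_\tau,\label{eq:S4}\\
\|S_\tau\|_{L^2(\beta_\tau)}&\ge c\,\frac{|\nabla_v\nabla_w\log p_t(x,x_0)|}{\tau^{-1/2}+\kappa}.\label{eq:S-lower}
\end{align}
\end{proposition}

\begin{proof}
Write $\xi_u(z)=\nabla_v\log p_u(x,z)$, so that $S_\tau=\xi_{t-\tau}-\int\xi_{t-\tau}\,d\beta_\tau$.

\paragraph{Step 1: Proof of \eqref{eq:Sm}.}
Let $u=\min\{t-\tau,1/(2\kappa^2)\}$. Then $u\le t/2$ and $Ku\le1$. If $u<t-\tau$, differentiating the Chapman--Kolmogorov identity gives
\[
\xi_{t-\tau}(z)=\int\xi_u(y)\,\frac{p_u(x,y)\,p_{t-\tau-u}(y,z)}{p_{t-\tau}(x,z)}\,dy .
\]
Take $Z$ from Lemma~\ref{lem:kernel} for the pair $(x,x_0)$. Jensen's inequality and Cauchy--Schwarz give
\[
\int|\xi_{t-\tau}|^md\beta_\tau\le\int|\xi_u|^md\beta_{t-u}=\E_x\big[|\xi_u(X_u)|^mZ_u\big]
\le\big(\E_x|\xi_u(X_u)|^{2m}\big)^{1/2}\big(\E_xZ_u^2\big)^{1/2}.
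\]
The first inequality is an equality if $u=t-\tau$. By \eqref{eq:bismut} and \eqref{eq:chi}, the right side is at most $(C\sqrt{m/u})^m$. Centering at most doubles the $L^m$ norm, which proves \eqref{eq:Sm}.

\paragraph{Step 2: Proof of \eqref{eq:mixed} and \eqref{eq:S-lower}.}
Let $S'_\tau(z)=\nabla_w\log p_\tau(x_0,z)-\nabla_w\log p_t(x,x_0)$. Differentiating the Chapman--Kolmogorov identity in both endpoints gives
\[
\nabla_v\nabla_w\log p_t(x,x_0)=\int S_\tau S'_\tau\,d\beta_\tau .
\]
By \eqref{eq:Sm} with the endpoints exchanged, $\|S'_\tau\|_{L^2(\beta_\tau)}\le C(\tau^{-1/2}+\kappa)$. Cauchy--Schwarz now gives \eqref{eq:S-lower}. With $\tau=t/2$ and \eqref{eq:Sm}, it also gives \eqref{eq:mixed}.

\paragraph{Step 3: A martingale along the bridge.}
Suppose $\tau\le t/2$. Now take $Z(u,z)=p_{t-u}(z,x)/p_t(x_0,x)$, which corresponds to the pair $(x_0,x)$ in Lemma~\ref{lem:kernel}. Let $\mathbb Q=Z_{t/2}\Prob_{x_0}$. Under $\mathbb Q$, the law of $X_u$ is $\beta_u$ for $0<u\le t/2$.

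Both $Z(u,z)$ and $Z(u,z)S_u(z)$ are annihilated by $\partial_u+\Delta_z$. So $S_u(X_u)$ is a local $\mathbb Q$-martingale. It starts at $S_0(x_0)=0$ and has quadratic variation $2\int|\nabla S_u|^2(X_u)\,du$. By \eqref{eq:mixed} at $(t-u,x,z)$ and by \eqref{eq:shift},
\[
|\nabla S_u(z)|\le C\kappa_{t-u}(z,x)^2\le C\kappa^2\big(1+\log_-Z(u,z)\big).
\]
Since $Z(1+\log_-Z)^4\le Z+C$, the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities give
\[
\int S_\tau^4\,d\beta_\tau\le C\tau\int_0^\tau\E_{x_0}\big[Z_u|\nabla S_u|^4(X_u)\big]du\le C\tau^2\kappa^8 .
\]
This proves \eqref{eq:S4} when $\tau\le1/(2\kappa^2)$, a condition that implies $\tau\le t/2$. For larger $\tau$ we have $\min\{1,\kappa\sqrt\tau\}\ge1/\sqrt2$, and \eqref{eq:S4} follows from \eqref{eq:Sm}.
\end{proof}

\subsection{Manifolds with a large mixed derivative}\label{subsec:extremal}

The next result shows that \eqref{eq:mixed} is sharp. Step 5 uses the competition between one codeword and exponentially many distant ones, which is familiar from the statistical mechanics of decoding \citep{mezard2009}.

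\begin{proposition}\label{prop:extremal}
Let $n\ge2$, $K\ge0$, $t>0$ and $r\ge0$. There are a complete connected $n$-manifold with $\Ric\ge-Kg$, points with $d(x,x_0)\le r$, and unit vectors $v,w$ such that
\[
|\nabla_v\nabla_w\log p_t(x,x_0)|\ge c\Big(\frac nt+nK+\frac{r^2}{t^2}\Big).
\]
If $K=0$, the manifold can be chosen flat.
\end{proposition}

\begin{proof}
It suffices to attain each of the three terms separately. We may use manifolds of dimension less than $n$, since a product with a Euclidean space preserves both the Ricci bound and the mixed derivative.

\paragraph{Step 1: The distance term.}
On $\sR$ the mixed derivative equals $1/(2t)$. On a circle of length $2r$, the kernel is $(4\pi t)^{-1/2}\sum_je^{-(x-x_0+2jr)^2/4t}$, so the mixed derivative is
\[
\frac1{2t}-\Var\Big(\frac{x-x_0+2jr}{2t}\Big),
\]
where $j$ is drawn with probability proportional to its term. At $x-x_0=r$ the variable has mean zero and modulus at least $r/(2t)$. So either the line or the circle gives a mixed derivative of modulus at least $r^2/(8t^2)$.

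\paragraph{Step 2: Thin surfaces of revolution.}
For a smooth even function $\psi>0$ and an integer $N\ge1$, let $\Sigma_N=\sR\times(\sR/N^{-1}\mathbb Z)$ with the complete metric $da^2+\psi(a)^4d\vartheta^2$. The map $\iota(a,\vartheta)=(-a,\vartheta+\frac1{2N})$ is an isometric involution without fixed points. Identify $a\in\sR$ with $(a,0)$, and define the symmetric function
\[
\lambda(a,b)=\log p^{\Sigma_N}_t(a,b)-\log p^{\Sigma_N}_t(a,\iota b).
\]
On functions of $a$ alone, $\Delta f=\psi^{-1}(\partial_a^2-V)(\psi f)$ with $V=\psi''/\psi$. Let $k_t$ be the heat kernel of $\partial_a^2-V$ on $\sR$. The angular average of $p_t^{\Sigma_1}$ is then $k_t(a,b)/(\psi(a)\psi(b))$. Since $\Sigma_N$ is the quotient of $\Sigma_1$ by $N$ rotations, $N^{-1}p_t^{\Sigma_N}$ is a Riemann sum for this average. Hence for fixed $t$, as $N\to\infty$,
\begin{equation}\label{eq:collapse}
N^{-1}p_t^{\Sigma_N}(a,b)\to\frac{k_t(a,b)}{\psi(a)\psi(b)},
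\qquad
\lambda(a,b)\to\log\frac{k_t(a,b)}{k_t(a,-b)},
\end{equation}
locally uniformly together with all derivatives in $a$ and $b$.

We call a triple $(\Sigma,t,K)$ \emph{admissible} if $\Sigma$ is such a surface, possibly rescaled, $\Ric\ge-Kg$, and for every $\theta\in[1/3,7]$ there is a point $a$ with
\begin{equation}\label{eq:admissible}
\lambda(a,a)=\theta,\qquad
\frac{d}{da}\lambda(a,a)\ge c_0\sqrt{1/t+K},\qquad
d(a,\iota a)\le C_0\sqrt t .
\end{equation}
Here $a$ is arclength, and $c_0,C_0$ are absolute constants determined by the next two steps. Admissibility is invariant under the scaling $(g,t,K)\mapsto(\sigma g,\sigma t,K/\sigma)$.

\paragraph{Step 3: A flat admissible surface.}
Take $\psi=1$ and $t=1$. By \eqref{eq:collapse}, $\lambda(a,a)\to a^2$ in $C^1([1/2,3])$, so \eqref{eq:admissible} holds with $K=0$ for large $N$. By scaling, a flat admissible triple $(\Sigma,t,0)$ exists for every $t>0$.

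\paragraph{Step 4: A curved admissible surface for large times.}
Fix an even $V\in C_c^\infty(\sR)$ with $V\ge0$ and $V(0)>0$. For $\xi\ge0$, let $F_\xi$ solve $-F_\xi''+VF_\xi=\xi^2F_\xi$ with $F_\xi(a)=e^{i\xi a}$ to the right of the support of $V$. Put $F=F_0$. Then $F\ge1$ and $F'(a)=-\int_a^\infty VF$. Thus $F'\le0$, with strict inequality for $a\le0$, and $F(a)\to\infty$ as $a\to-\infty$.

Take $\psi(a)=F(a)+F(-a)$, so that $\psi''=V\psi$. This function is affine outside a compact interval. Hence the Gauss curvature $-2V-2(\psi'/\psi)^2$ is at least $-K_0$ for an absolute constant $K_0>0$.

The operator $-\partial_a^2+V$ has no eigenvalues, and its eigenfunction expansion \citep{deift1979} gives
\[
k_t(a,b)=\frac1{2\pi}\int_0^\infty e^{-t\xi^2}|T(\xi)|^2\Big(F_\xi(a)\overline{F_\xi(b)}+F_\xi(-a)\overline{F_\xi(-b)}\Big)d\xi,
\]
where the transmission coefficient satisfies $0<|T(\xi)|\le1$ for $\xi>0$. The functions $F_\xi$ and $F_\xi'$ are continuous in $\xi\ge0$ and are $O(1+\xi)$, locally uniformly in $a$.

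Let $z_t=\frac1{2\pi}\int_0^\infty e^{-t\xi^2}|T|^2d\xi$. For each $\delta>0$ we have $z_t\ge c_\delta e^{-t\delta^2/4}$, while $\int_\delta^\infty(1+\xi)^2e^{-t\xi^2}d\xi=O(e^{-t\delta^2})$ as $t\to\infty$. The normalized integral therefore concentrates at $\xi=0$:
\[
k_t(a,b)/z_t\to F(a)F(b)+F(-a)F(-b)\qquad(t\to\infty),
\]
locally uniformly together with the derivatives $\partial_a$, $\partial_b$ and $\partial_a\partial_b$. With $\omega(a)=\log(F(-a)/F(a))$, it follows that
\[
\log\frac{k_t(a,a)}{k_t(a,-a)}\to\log\cosh\omega(a)\ \text{ in }C^1_{\rm loc},
\qquad
\partial_a\partial_b\log k_t(0,0)\to\frac{F'(0)^2}{F(0)^2}>0 .
\]
We have $\omega(0)=0$, $\omega'>0$ on $[0,\infty)$ and $\omega(a)\to\infty$. So on a fixed compact interval $J\subset(0,\infty)$, the function $\log\cosh\omega$ increases from $1/4$ to $9$ with derivative bounded away from zero. On $J$ we also have $d(a,\iota a)\le2\max J+\psi(0)^2$.

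By \eqref{eq:collapse}, there is thus an absolute $T_0\ge1$ such that for each $t\ge T_0$ and all sufficiently large $N$, the triple $(\Sigma_N,t,K_0)$ is admissible and $\partial_a\partial_b\log p_t^{\Sigma_N}(0,0)\ge c$. After scaling, whenever $Kt\ge K_0T_0$ there is an admissible triple $(\Sigma,t,K)$ with
\begin{equation}\label{eq:surface}
\partial_a\partial_b\log p^\Sigma_t(0,0)\ge cK .
\end{equation}

\paragraph{Step 5: Gaining a factor of the dimension.}
Let $(\Sigma,t,K)$ be admissible. The binary entropy of $1/10$ is less than $0.47$. By the Gilbert--Varshamov bound \citep{macwilliams1977}, for all large $m$ there is therefore a linear code $\calC\subset\mathbb F_2^m$ with at least $2^{m/2}$ nonzero words, each of Hamming weight $|\gamma|\ge m/10$. Choose $\theta>0$ with
\[
\sum_{\gamma\in\calC\setminus\{0\}}e^{-\theta|\gamma|}=1 .
\]
Then $2^{m/2}e^{-\theta m}\le1\le2^me^{-\theta m/10}$, so $\theta\in[1/3,7]$. Under the probability $\pi(\gamma)=\frac12e^{-\theta|\gamma|}$ on $\calC$, the weight is zero with probability $1/2$ and at least $m/10$ otherwise. Hence $\Var_\pi|\gamma|\ge m^2/400$.

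The code acts freely and isometrically on $\Sigma^m$ through $(\iota^{\gamma_1},\dots,\iota^{\gamma_m})$. The quotient $\calM=\Sigma^m/\calC$ is a complete connected $2m$-manifold with $\Ric\ge-Kg$. Let $[a]$ denote the class of $(a,\dots,a)$. Summing the product kernel over $\calC$ gives
\[
p_t^{\calM}([a],[b])=p_t^\Sigma(a,b)^m\sum_{\gamma\in\calC}e^{-|\gamma|\lambda(a,b)} .
\]
Take $a$ from \eqref{eq:admissible} and $x=x_0=[a]$. Let $v=w$ be the unit tangent of the curve $a\mapsto[a]$, which has speed $\sqrt m$. At $b=a$,
\[
\nabla_v\nabla_w\log p_t^{\calM}
=\partial_a\partial_b\log p_t^\Sigma-\frac{\E_\pi|\gamma|}m\,\partial_a\partial_b\lambda+\frac{\Var_\pi|\gamma|}m\,\partial_a\lambda\,\partial_b\lambda .
\]
The first two terms have modulus at most $C(1/t+K)$, by \eqref{eq:mixed} on $\Sigma$ and $d(a,\iota a)\le C_0\sqrt t$. By symmetry, $\partial_a\lambda=\partial_b\lambda=\frac12\frac d{da}\lambda(a,a)$. Therefore
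\begin{equation}\label{eq:amplified}
\nabla_v\nabla_w\log p_t^{\calM}\ge\Big(\frac{c_0^2m}{1600}-C\Big)\Big(\frac1t+K\Big)\ge cm\Big(\frac1t+K\Big)
\end{equation}
for all $m\ge m_0$, where $m_0$ is absolute.

\paragraph{Step 6: The dimension and curvature terms.}
If $n\ge2m_0$, use \eqref{eq:amplified} with $m=\lfloor n/2\rfloor$. The surface of Step 3 gives $cn/t$, and that of Step 4 gives $cnK$ when $Kt\ge K_0T_0$. If $2\le n<2m_0$, the line and \eqref{eq:surface} give the same two bounds. Finally, if $Kt<K_0T_0$ then $nK\le Cn/t$, so the flat example also attains the curvature term.
\end{proof}

\section{Statements and proofs}\label{sec:proofs}

\subsection{Stability under initialization error and a nonzero residual}

\begin{theorem}[Stability with absolute constants]\label{thm:upper}
Suppose $\Ric\ge-Kg$, and let $\hat p$ be a surrogate with residual at most $\eta$ and $\eps_2<\infty$. Fix $t\in(t_0,t_{\max}]$ and $x\in\calM$. Write $s=t-t_0$, $\kappa=\kappa_t(x,x_0)$ and $\eps=\eps(t,x)$.

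\paragraph{(1) Size of the bridge error.}
For every $\alpha\in[4,\infty]$,
\begin{equation}\label{eq:eps-alpha}
\eps\le\eps_\alpha\big[(t/s)^ne^{Ct_0\kappa^2}\big]^{1/\alpha}.
\end{equation}

\paragraph{(2) Density.}
We have $(1-\eps)e^{-\eta s}\le\hat p_t(x)/p_{t|0}(x)\le(1+\eps)e^{\eta s}$.

\paragraph{(3) Score.}
If $\eps<1$, then \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
For $\tau\in[t_0,t_{\max}]$ put $U_\tau=e^{\eta(\tau-t_0)}\hat p_\tau$ and $H_\tau=U_\tau/p_{\tau|0}$. The score error is $\nabla\log H_t(x)$. Also $(\partial_\tau-\Delta)U=aU$, where $a=\calR[\log\hat p]+\eta\in[0,2\eta]$.

\paragraph{Step 1: Proof of (1).}
The density of $\beta_{t_0}$ with respect to $p_{t_0|0}\,dz$ is $\zeta=p_s(\cdot,x)/p_t(x_0,x)$. Take norms with respect to $p_{t_0|0}\,dz$, so that $\|\zeta\|_1=1$. H\"older's inequality and interpolation between $L^1$ and $L^2$ give
\[
\eps^2\le\eps_\alpha^2\,\|\zeta\|_{\alpha/(\alpha-2)}\le\eps_\alpha^2\,\|\zeta\|_2^{4/\alpha}.
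\]
Now apply \eqref{eq:chi-all} to the pair $(x_0,x)$ with $u=t_0$.

\paragraph{Step 2: Duhamel's formula without growth conditions.}
We claim that
\begin{equation}\label{eq:duhamel}
U_t=P_{t-t_0}q+\int_{t_0}^tP_{t-\tau}(a_\tau U_\tau)\,d\tau .
\end{equation}
For an exact evolution this is the definition, and on a closed manifold it is the usual formula. Otherwise, exhaust $\calM$ by smooth bounded domains $\Omega_j$, and let $U^{(j)}$ be the right side with $P$ replaced by the Dirichlet semigroup of $\Omega_j$. The maximum principle gives $0\le U^{(j)}\le U$, and $U^{(j)}$ increases to the right side of \eqref{eq:duhamel}.

The differences $U-U^{(j)}$ are nonnegative solutions of the heat equation in $\Omega_j$ that vanish continuously at $t_0$. By interior estimates, their decreasing limit is such a solution on $\calM$. Under a lower Ricci bound, a nonnegative solution with zero initial data is zero \citep{liyau1986,donnelly1987}. This proves the claim.

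Dividing by $p_{t|0}$ and using $Q_{\tau,t}Q_{\sigma,\tau}=Q_{\sigma,t}$, we obtain
\begin{equation}\label{eq:H}
H_t=Q_{t_1,t}H_{t_1}+\int_{t_1}^tQ_{\tau,t}(a_\tau H_\tau)\,d\tau,\qquad t_0\le t_1\le t .
\end{equation}

\paragraph{Step 3: Proof of (2).}
Let $\mu(\tau)=Q_{\tau,t}H_\tau(x)$. By \eqref{eq:H}, $\mu$ is nondecreasing, $\mu(t)=H_t(x)<\infty$, and $\mu(\tau)\le\mu(t_0)+2\eta\int_{t_0}^\tau\mu$. Gr\"onwall's lemma gives
\[
Q_{t_0,t}H_{t_0}\le H_t\le e^{2\eta s}\,Q_{t_0,t}H_{t_0}.
\]
Since $|Q_{t_0,t}H_{t_0}(x)-1|\le\eps$, this proves (2) and shows that $H_t(x)\ge1-\eps$.

The last display holds at all times and points. Applied at time $\tau$, it shows that $H_\tau\in L^1(p_{\tau|0}\,dz)$ and, by Jensen's inequality, that $H_\tau^2\le e^{4\eta s}Q_{t_0,\tau}(H_{t_0}^2)$. Consequently, for $t_0\le\tau<t$,
\begin{equation}\label{eq:H-norms}
\|H_\tau\|_{L^1(\beta_\tau)}\le H_t(x),\qquad
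\|H_\tau\|_{L^2(\beta_\tau)}\le e^{2\eta s}(1+\eps).
\end{equation}

\paragraph{Step 4: A formula for the gradient.}
By \eqref{eq:S}, \eqref{eq:Sm} and \eqref{eq:H-norms},
\[
|\nabla Q_{\tau,t}(a_\tau H_\tau)(x)|\le C\eta e^{2\eta s}(1+\eps)\big((t-\tau)^{-1/2}+\kappa\big).
\]
The function $\eps(t,\cdot)^2=Q_{t_0,t}\big((H_{t_0}-1)^2\big)$ is continuous because $\eps_2<\infty$. So this bound is integrable in $\tau$, locally uniformly in $x$, and we may differentiate \eqref{eq:H}. For every unit vector $v$ and $t_0\le t_1<t$,
\begin{equation}\label{eq:gradH}
\nabla_vH_t(x)=\int H_{t_1}S_{t_1}\,d\beta_{t_1}+\int_{t_1}^t\!\int a_\tau H_\tau S_\tau\,d\beta_\tau\,d\tau .
\end{equation}

\paragraph{Step 5: Proof of (3) when $\eta s\le1$.}
Take $t_1=t_0$. As $S_{t_0}$ has mean zero, we may replace $H_{t_0}$ by $H_{t_0}-1$ in the first term. By \eqref{eq:S4}, that term has modulus at most $C\eps\Gamma_{t_0}$. By the bound in Step 4, the second has modulus at most $C\eta(\sqrt s+s\kappa)$. Dividing by $H_t(x)\ge1-\eps$ gives \eqref{eq:main}.

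\paragraph{Step 6: Proof of (3) when $\eta s>1$.}
We avoid the exponential factor by using a high moment of $S_\tau$, in the spirit of the gradient--entropy estimates of \citet{atw2009}. Let $m=2\eta s/(1-\eps)>2$ and $D_\tau=H_\tau/H_t(x)$. By \eqref{eq:H-norms}, $\|D_\tau\|_{L^1(\beta_\tau)}\le1$ and
\[
\log\|D_\tau\|_{L^2(\beta_\tau)}\le2\eta s+\log\frac{1+\eps}{1-\eps}\le2\eta s+\frac{2\eps}{1-\eps}\le m .
\]
Interpolation gives $\|D_\tau\|_{L^{m/(m-1)}(\beta_\tau)}\le(e^m)^{2/m}=e^2$. Use \eqref{eq:gradH} with $t_1=t-1/\eta$, together with H\"older's inequality and \eqref{eq:Sm}:
\[
|\nabla_v\log H_t(x)|\le C\sqrt m\Big(\sqrt\eta+\kappa+\eta\int_0^{1/\eta}(u^{-1/2}+\kappa)\,du\Big)
\le C\sqrt m\,(\sqrt\eta+\kappa)
\le\frac{C\eta s}{1-\eps}\Big(\frac1{\sqrt s}+\kappa\Big).
\]
The last inequality uses $\sqrt{\eta s}\le\eta s$. This proves \eqref{eq:main}.
\end{proof}

\subsection{Optimality of the score bound}

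\begin{theorem}[Worst-case score error]\label{thm:lower}
Fix $n\ge2$, $K\ge0$, $r\ge0$ and $0<t_0<t$. Put $s=t-t_0$ and $\kappa^2=n/t+nK+r^2/t^2$, and let $0\le\eps\le1/2$ and $0\le\eta\le1/s$. Let $\calE$ be the supremum of $|\nabla\log\hat p_t(x)-\nabla\log p_{t|0}(x)|$ over all complete connected $n$-manifolds with $\Ric\ge-Kg$, all points with $d(x,x_0)\le r$, and all surrogates with $\eps_\infty\le\eps$ and residual at most $\eta$. Then
\[
c\,\calE\le\Big(\frac1{\sqrt s}+\kappa\Big)\Big(\eps\min\{1,\kappa\sqrt{t_0}\}+\eta s\Big)\le C\,\calE .
\]
If $K=0$, the same holds with the supremum restricted to flat manifolds.
\end{theorem}

\begin{proof}
The first inequality follows from Theorem~\ref{thm:upper}, since $\kappa_t(x,x_0)\le\kappa$. For the second, define $\Gamma_\tau$ by \eqref{eq:Gamma} with the present $\kappa$. The bounds \eqref{eq:S4} and \eqref{eq:S-lower} remain true with this larger value. Norms of $S_\tau$ are taken with respect to $\beta_\tau$.

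\paragraph{Step 1: Perturbations on a given manifold.}
Fix a manifold and points in the stated class, and a unit vector $v$. The exact evolution of $q=(1+\eps\operatorname{sign}S_{t_0})p_{t_0|0}$ has $\nabla_vH_t(x)=\eps\|S_{t_0}\|_1$ and $H_t(x)\le2$. Thus $\calE\ge\frac\eps2\|S_{t_0}\|_1$.

Next let $R(\tau,z)=\eta\chi(\tau,z)\tanh(jS_\tau(z))$, where $j\ge1$ and $\chi\in C_c^\infty((t_0,t)\times\calM)$ takes values in $[0,1]$. Let $\hat p$ be the Feynman--Kac solution of $\partial_\tau\hat p=\Delta\hat p+R\hat p$ with $\hat p_{t_0}=p_{t_0|0}$. It is smooth and positive, and its residual is $R$. The ratio $h_\tau=\hat p_\tau/p_{\tau|0}$ lies in $[e^{-1},e]$ and satisfies $h_t=1+\int_{t_0}^tQ_{\tau,t}(R_\tau h_\tau)\,d\tau$. Since $R_\tau S_\tau\ge0$,
\[
\nabla_v\log h_t(x)\ge e^{-2}\int_{t_0}^t\!\int R_\tau S_\tau\,d\beta_\tau\,d\tau .
\]
Let $\chi\uparrow1$ and $j\to\infty$. Together with the first perturbation, this gives
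\begin{equation}\label{eq:E-lower}
\calE\ge c\Big(\eps\|S_{t_0}\|_1+\eta\int_{t_0}^t\|S_\tau\|_1\,d\tau\Big).
\end{equation}

\paragraph{Step 2: Times close to $t$.}
If $t-\tau<1/(2\kappa^2)$, then $\tau>t/2$ and $\Gamma_\tau\le2(t-\tau)^{-1/2}$. By \eqref{eq:euclid}, $\|S_\tau\|_1\ge c\Gamma_\tau$ on $\sR^n$.

\paragraph{Step 3: All other times.}
If $t-\tau\ge1/(2\kappa^2)$, then $\Gamma_\tau\le3\kappa\min\{1,\kappa\sqrt\tau\}$. Take the manifold, points and vectors of Proposition~\ref{prop:extremal}, which do not depend on $\tau$. By \eqref{eq:S-lower},
\[
\|S_\tau\|_2\ge\frac{c\kappa^2}{\tau^{-1/2}+\kappa}\ge c\Gamma_\tau .
\]
H\"older's inequality and \eqref{eq:S4} then give $\|S_\tau\|_1\ge\|S_\tau\|_2^3/\|S_\tau\|_4^2\ge c\Gamma_\tau$.

\paragraph{Step 4: Combining the examples.}
Adding \eqref{eq:E-lower} for the two manifolds yields $\calE\ge c\big(\eps\Gamma_{t_0}+\eta\int_{t_0}^t\Gamma_\tau\,d\tau\big)$. For $\tau\ge t-s/2$ we have $\tau\ge t/2$, so $\Gamma_\tau\ge(s^{-1/2}+\kappa)/\sqrt2$. The integral is therefore at least $cs(s^{-1/2}+\kappa)$, as required.
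\end{proof}

\subsection{Parametrix initializers on closed manifolds}

Let $u_0,u_1,\dots$ be the Minakshisundaram--Pleijel coefficients based at $x_0$. They are smooth within the injectivity radius, and $u_0>0$ there.

\begin{corollary}[Convergence across the cut locus]\label{cor:parametrix}
Let $\calM$ be closed. Fix an integer $k\ge1$, a number $B>0$, and a radius $r_0>0$ smaller than the injectivity radius. Suppose $q=AG_{t_0}$, where $0\le A\le B$ on $\calM$ and
\[
\Big|A-\sum_{i<k}u_it_0^i\Big|\le B\big(t_0+d(\cdot,x_0)^2\big)^k\quad\text{on }B(x_0,r_0).
\]
There are $C',t_*>0$, depending only on $(\calM,k,B,r_0)$, with the following property. If $t_0\le t_*$, every surrogate with initializer $q$ and residual at most $\eta$ satisfies
\[
\sup_{x\in\calM}\big|\nabla\log\hat p_t(x)-\nabla\log p_{t|0}(x)\big|\le C'\Big(t_0^{k+1/2}(1+t^{-2})+\eta(1+t)\Big),\qquad\sqrt{t_0}\le t\le t_{\max}.
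\]
\end{corollary}

\begin{proof}
Let $t_0\le1/4$, and allow $C'$ to change from line to line. Uniformly on $B(x_0,r_0)$ we have $p_{t_0|0}/G_{t_0}=\sum_{i<k}u_it_0^i+O(t_0^k)$ \citep{ludewig2019}. On all of $\calM$ we have $G_{t_0}\le C'p_{t_0|0}$ \citep[Section 5.3]{hsu2002}. Using the first fact inside the ball and the second everywhere gives
\[
|q/p_{t_0|0}-1|\le C'\big(t_0+d(\cdot,x_0)^2\big)^k\quad\text{on }\calM .
\]
By \eqref{eq:tail}, it follows that $\eps_\alpha\le C'(\alpha t_0)^k$ for all finite $\alpha\ge2$.

For $t\ge\sqrt{t_0}$ we have $s\ge t/2$, $\kappa\le C'(1+1/t)$ and $t_0\kappa^2\le C'$. So \eqref{eq:eps-alpha} with $\alpha=4$ gives $\eps(t,x)\le C't_0^k$, which is at most $1/2$ for small $t_0$. Since $s^{-1/2}\le\sqrt2\kappa$, the bound \eqref{eq:main} is at most $C'(t_0^{k+1/2}\kappa^2+\eta t\kappa)$.
\end{proof}

\subsection{Stability without a curvature assumption}\label{subsec:local}

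Without a Ricci bound, standard interior regularity still gives the same short-time dependence on $s$, $\eps$ and $\eta$, with a constant that is no longer explicit.

\begin{theorem}[Local score stability]\label{thm:local}
Let $\calM$ be any complete connected manifold, let $\Omega\subseteq\calM$ be open, and let $E\subset\Omega$ be compact. Suppose that $\hat p$ is smooth and positive on $(t_0,t_{\max}]\times\Omega$, that $|\calR[\log\hat p]|\le\eta$ there, and that for some $\eps\in[0,1)$,
\begin{equation}\label{eq:local-hyp}
(1-\eps)e^{-\eta(\tau-t_0)}\le\hat p_\tau/p_{\tau|0}\le(1+\eps)e^{\eta(\tau-t_0)}\quad\text{on }\Omega,\quad t_0<\tau\le t_{\max}.
\end{equation}
Then for $x\in E$ and $t=t_0+s\in(t_0,t_{\max}]$ with $\eta s\le1$,
\[
\big|\nabla\log\hat p_t(x)-\nabla\log p_{t|0}(x)\big|\le\frac{C_E}{1-\eps}\cdot\frac{\eps+\eta s}{\sqrt s},
\]
where $C_E$ depends only on $(\calM,x_0,\Omega,E,t_0,t_{\max})$.
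\end{theorem}

\begin{proof}
The ratio $h=\hat p_\tau/p_{\tau|0}$ solves
\[
\partial_\tau h-\Delta h-2\langle\nabla\log p_{\tau|0},\nabla h\rangle=\calR[\log\hat p]\,h .
\]
The coefficients on the left are smooth on $[t_0,t_{\max}]\times\calM$. Choose $c_E\in(0,1)$ so that the balls $B(x,c_E\sqrt{t_{\max}})$, $x\in E$, lie in a compact subset of $\Omega$ and each lies in one of finitely many fixed relatively compact charts. Let $\rho=c_E\sqrt s$ and $D=[t-\rho^2,t]\times B(x,\rho)$. The scaled interior $W^{2,1}_\alpha$ estimate with $\alpha>n+2$ and the parabolic Sobolev embedding \citep{lieberman1996}, applied to $h-1$, give
\[
|\nabla h_t(x)|\le C_E\Big(\rho^{-1}\sup_D|h-1|+\rho\,\eta\sup_Dh\Big).
\]
By \eqref{eq:local-hyp}, on $D$ we have $|h-1|\le C(\eps+\eta s)$ and $(1-\eps)/e\le h\le2e$. Dividing by $h_t(x)$ proves the claim.
\end{proof}

For an exact evolution with $\eps_\infty\le\eps$, positivity of $P_s$ gives \eqref{eq:local-hyp} with $\Omega=\calM$ and $\eta=0$. The $O(\eps)$ score error of \citet[Theorem C.1]{ko2026} therefore holds without assuming $\bar A_\delta<\infty$. On a bounded training domain, their Theorem C.3 gives $|\log\hat p_\tau-\log p_{\tau|0}|\le\eps_B+\eta(\tau-t_0)$, where $\eps_B$ bounds the log-density error on the parabolic boundary. If $\eps_B<\log2$, this implies \eqref{eq:local-hyp} with $\eps=e^{\eps_B}-1$, so Theorem~\ref{thm:local} adds an interior score bound in that setting as well.

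\end{document}
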